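# Submonotone operators as continuous perturbations of subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that a maximal submonotone operator with nonempty values on an open subset of $\mathbb R^n$ is the sum of the Clarke subdifferential of an approximately convex function and a continuous map if, and only if, it satisfies, for each $N$ separately, the submonotone analogue of $N$-cyclic monotonicity. A Morera-type condition on small triangles is also equivalent. In the plane these conditions always hold. In particular, every maximal monotone operator on $\mathbb R^2$ has such a decomposition in the interior of its domain. In $\mathbb R^n$ we determine the compact convex sets which, as the value of a maximal submonotone operator at a point, force the cyclic conditions at that point. In $\mathbb R^3$ no single $N$ is sufficient, and in $\ell_2$ all $N$ together are not.

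## 1 Introduction

Let $U$ be an open subset of $\mathbb R^n$ and let $T:U\rightrightarrows\mathbb R^n$ be a multivalued operator. Throughout, operators on $U$ have nonempty values at all points of $U$. One says that $T$ is *submonotone* at $x_0\in U$ if to each $\varepsilon>0$ there corresponds $\delta>0$ with

$$\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\| \tag{1}$$

for all $x,y\in B(x_0,\delta)$, $x^*\in T(x)$ and $y^*\in T(y)$. The operator is submonotone if this holds at every point. It is *maximal* if, in addition, no submonotone operator on $U$ has a larger graph.

The notion goes back to Spingarn [15], who called it strict submonotonicity and used it to characterize the Clarke subdifferentials $\partial f$ of lower-$C^1$ functions. Daniilidis and Georgiev [5] identified these functions with the locally Lipschitz *approximately convex* functions of Ngai, Luc and Théra [10]. These are defined by requiring, for each $x_0$ and $\varepsilon>0$, that

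$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon t(1-t)\|x-y\| \tag{2}$$

for $t\in(0,1)$ and all $x,y$ close enough to $x_0$.

There are thus two evident sources of submonotone operators: subdifferentials of approximately convex functions, and arbitrary continuous maps $V:U\to\mathbb R^n$. Every sum

$$T=\partial f+V \tag{3}$$

is submonotone. The case $V=0$ is well understood. Its operators are the maximal cyclically submonotone ones, a class defined through fine subdivisions of closed polygonal paths ([9], [6], [5, Theorem 13]). We ask what separates submonotonicity from cyclic submonotonicity. Is it only the continuous term in (3), or can a submonotone operator have discontinuities that no subdifferential accounts for?

To state the answer, call a family $(x_i,x_i^*)_{i=1}^N$ in the graph of $T$ a *cycle of order $N$*, and put $x_{N+1}=x_1$. Its *sum* is $\sum_i\langle x_i^*,x_{i+1}-x_i\rangle$ and its *length* is $\sum_i\|x_{i+1}-x_i\|$.

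**Definition 1** *Let $N\ge2$. The operator $T$ is called $N$-submonotone at $x_0$ if for each $\varepsilon>0$ there is $\delta>0$, depending on $x_0$, $\varepsilon$ and $N$, such that*

$$\sum_{i=1}^N\langle x_i^*,x_{i+1}-x_i\rangle\le\varepsilon\sum_{i=1}^N\|x_{i+1}-x_i\| \tag{4}$$

*for every cycle of order $N$ whose points $x_i$ lie in $B(x_0,\delta)$. It is called $N$-submonotone if this holds at every point.*

For $N=2$ this is submonotonicity. Our main result (Theorem 5) says that *a maximal submonotone operator on an open subset of $\mathbb R^n$ has the form (3) if, and only if, it is $N$-submonotone for every $N$*. It is also necessary and sufficient that the circulation of $T$ around small triangles be negligible compared with their perimeter.

This is a counterpart, modulo continuous maps, of Rockafellar's theorem [11] on cyclically monotone operators. It has a difficulty that the classical theorem does not: the radius $\delta$ may shrink with $N$, whereas a potential can only be built from cycles of all orders in one ball. Triangulating a long cycle produces an error at every scale, and the number of scales is unbounded. Proposition 3 controls the total error by a stopping-time argument, in the manner of harmonic analysis, applied to the volume of the convex hull of the values of $T$.

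In Section 3 we show that the criterion is automatic in the plane. Hence *every maximal submonotone operator on an open subset of $\mathbb R^2$ has the form (3)* (Corollary 8). This applies to every maximal monotone operator on $\mathbb R^2$, in the interior of its domain. In $\mathbb R^n$, the value $T(x_0)$ of a maximal submonotone operator forces $N$-submonotonicity at $x_0$ for all $N$ exactly when none of its exposed faces has dimension two or more (Theorem 7). In particular, (3) can fail for maximal monotone operators as soon as $n\ge3$. Two closing examples show that no fixed $N$ is sufficient in $\mathbb R^3$, and that the criterion fails in $\ell_2$.

Let us mention some related work. Asplund [2] decomposed monotone operators into a convex subdifferential and an irreducible monotone remainder, and showed that the classes of $N$-cyclically monotone operators are distinct. See [3] and [14] for later developments. That remainder is singled out by minimality rather than by regularity. Exact criteria for cyclic monotonicity on convex domains, by circulation around triangles or by finiteness of the range, are due to Archer and Kleinberg [1] and to Saks and Yu [13]. Finally, Proposition 4 is close to the representation of charges as $\omega+d\zeta$, with $\omega$ and $\zeta$ continuous, by De Pauw, Moonens and Pfeffer [7]; see also Bourgain and Brezis [4]. We give a direct proof of the version that we need.

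## 2 Characterization of continuous perturbations of subdifferentials

We write $B(x,\delta)$ for open balls, $\mathbb B$ for the closed unit ball and $|J|$ for the length of an interval $J$. We shall use [5, Theorem 2], which is valid in any Banach space. It states that, for a locally Lipschitz function $f$, the following are equivalent: $f$ is approximately convex at $x_0$; $\partial f$ is submonotone at $x_0$; for each $\varepsilon>0$ there is $\delta>0$ such that

$$f(y)-f(x)\ge\langle x^*,y-x\rangle-\varepsilon\|y-x\|\qquad(x,y\in B(x_0,\delta),\ x^*\in\partial f(x)). \tag{5}$$

The next lemma collects elementary facts; compare [15] and [8].

**Lemma 2** *Let $T$ be submonotone on an open set $U\subset\mathbb R^n$.*

*(i) $T$ is locally bounded.*

*(ii) If $[x,y]\subset U$, then $t\mapsto\langle T(x+t(y-x)),y-x\rangle$ is single-valued and continuous outside a countable subset of $[0,1]$.*

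*(iii) $T$ is maximal if, and only if, its values are convex and its graph is closed in $U\times\mathbb R^n$.*

**Proof.** (i) Suppose that (1) holds on $B(x_0,\delta)$ with $\varepsilon=1$. Let $y_j$ range over the $2n$ points obtained by moving $x_0$ by $\pm\delta/2$ along a coordinate axis, and fix $y_j^*\in T(y_j)$. For $x$ near $x_0$ and $x^*\in T(x)$,

$$\Big(\frac{\delta}{2\sqrt n}-\|x-x_0\|\Big)\|x^*\|\le\max_j\langle x^*,y_j-x\rangle\le\max_j\,(\|y_j^*\|+1)\|y_j-x\|.$$

(ii) The multifunction is bounded. Near each point, it is nondecreasing up to an arbitrarily small error. So it has one-sided limits at every point, and its values lie between them. The two limits differ at only countably many points.

(iii) Inequality (1) survives closing the graph and convexifying the values, which gives necessity. Conversely, suppose that $T$ stays submonotone when $(x,p)$ is added to its graph. Apply (1) at $x$ and $x+tu$, and let $t\searrow0$. By (i) and closedness, we find $q\in T(x)$ with $\langle p,u\rangle\le\langle q,u\rangle$. As $u$ is arbitrary and $T(x)$ is closed and convex, $p\in T(x)$. $\square$

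By (i) and (ii), the line integral

$$I_T(x,y)=\int_0^1\langle T(x+t(y-x)),y-x\rangle\,dt$$

is well defined. It is antisymmetric, and additive under subdivision of a segment. For a polygonal path $P$, let $I_T(P)$ be the sum of the integrals over its sides and let $\ell(P)$ be its length. A *triangle* is a closed polygonal path with three sides.

We also need a fact on widths. For a convex body $K$, consider the seminorm $w_K(v)=\max\{\langle p-q,v\rangle:p,q\in K\}$. If $K'\subset K$ are convex bodies, then

$$w_K(v)\le n\,\frac{\operatorname{vol}K}{\operatorname{vol}K'}\,w_{K'}(v). \tag{6}$$

Indeed, let $\|v\|=1$, and let $\sigma$ be the largest $(n-1)$-volume of a section of $K$ orthogonal to $v$. Then $\operatorname{vol}K'\le\sigma w_{K'}(v)$. Also, $K$ contains two cones over that section with total height $w_K(v)$, so $\operatorname{vol}K\ge\sigma w_K(v)/n$.

The following estimate is the core of the paper.

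**Proposition 3** *Let $T$ be submonotone on an open convex set $C\subset\mathbb R^n$, with values in $\mathbb B$. Let $0<\eta\le1/2$ and $\lambda=\log(1/\eta)$. Assume that*

*(a) inequality (1) holds on all of $C$ with $\varepsilon=\eta$;*

*(b) $|I_T(P)|\le\eta\,\ell(P)$ for every triangle $P$ in $C$.*

*Then every closed polygonal path $P$ in $C$ satisfies*

$$|I_T(P)|\le c\,n\lambda(n+\lambda)\,\eta\,\ell(P),$$

*where $c$ is an absolute constant.*

**Proof.** We may assume that all sides of $P$ have positive length. Put $L=2\ell(P)$, and choose an integer $D$ such that $2^{-D}L$ is smaller than every side. Run through each side at constant speed, in a time equal to its length rounded up to a multiple of $2^{-D}L$, and rest for the remaining time. This gives a $1$-Lipschitz parametrization $\gamma:[0,L]\to C$ of $P$.

A *dyadic interval* will be a closed interval obtained from $[0,L]$ by at most $D$ bisections. The shortest ones are called *atoms*; $\gamma$ is affine on each of them. Write $I[s,t]=I_T(\gamma(s),\gamma(t))$, and $I[J]=I[s,t]$ if $J=[s,t]$. By (b),

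$$|I[r,s]+I[s,t]-I[r,t]|\le2\eta(t-r)\qquad(r\le s\le t). \tag{7}$$

For a dyadic interval $J$, set

$$d(J)=\sum_{E\subset J,\ E\text{ an atom}}I[E]-I[J],\qquad K(J)=\overline{\operatorname{co}}\;T(\operatorname{co}\gamma(J))+\eta\mathbb B .$$

Then $d([0,L])=I_T(P)$, and $d$ vanishes on atoms. The convex body $K(J)$ increases with $J$.

*Step 1: stopping intervals.* Fix a dyadic interval $J_0=[a,b]$ that is not an atom, and put $K=K(J_0)$. Call a dyadic interval $J\subset J_0$ *large* if it is not an atom and

$$\operatorname{vol}K(J)>\tfrac34\operatorname{vol}K .$$

Every dyadic interval between a large one and $J_0$ is large. The maximal dyadic subintervals of $J_0$ that are not large form a partition $\mathcal S$ of $J_0$. Its points of division are exactly the midpoints of the large intervals.

Let $k=\lceil\log_2(1/\eta)\rceil$ and $A=24n+2k+24$. We claim that

$$\Big|\sum_{S\in\mathcal S}I[S]-I[J_0]\Big|\le A\eta|J_0|. \tag{8}$$

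Call a large interval $J$ *deep* if it contains a large interval $J^*$ of length $2^{-k}|J|$. Let $J_1,\dots,J_m$ be the minimal deep intervals, from left to right; possibly $m=0$. They do not overlap. Let $t_j$ be the midpoint of $J_j^*$, and put $t_0=a$ and $t_{m+1}=b$. For $1\le j\le m$, the point $t_j$ is a point of division of $\mathcal S$. Every deep interval has one of these points in its interior.

*Step 2: between two consecutive points $t_j$.* Let $[s,t]=[t_j,t_{j+1}]$. We show that

$$\Big|\sum_{S\in\mathcal S,\ S\subset[s,t]}I[S]-I[s,t]\Big|\le2\eta(k+10)(t-s). \tag{9}$$

Let $\mathcal F$ be the family of large intervals whose midpoints lie in $(s,t)$. Insert these midpoints into $[s,t]$ one at a time, longer intervals first. When the midpoint of $J$ is inserted, the piece being split is contained in $J\cap[s,t]$. By (7), the left side of (9) is therefore at most

$$2\eta\sum_{J\in\mathcal F}|J\cap[s,t]|.$$

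The members of $\mathcal F$ contained in $[s,t]$ are not deep. The large intervals containing a non-dyadic point form a chain in which each is a half of the preceding one, and all but the last $k$ are deep. So these members of $\mathcal F$ contribute at most $k(t-s)$ to the last sum.

Every other member of $\mathcal F$ has $s$ or $t$ in its interior. Those with $s$ in their interior are nested. The longest one, $J$, contributes at most $t-s$. Any other, $J'$, lies in a half of $J$. Its midpoint is then at distance at least $|J'|/2$ from that of $J$, and hence $|J'|<2(t-s)$. These lengths are distinct and dyadic, so they add up to at most $4(t-s)$. The same count applies to $t$, and (9) follows.

If $m=0$, this proves (8). Assume now that $m\ge1$.

*Step 3: the path through the points $\gamma(t_j)$.* For $1\le j<m$, put

$$v_j=\gamma(t_{j+1})-\gamma(t_j),\qquad\rho_j=\tfrac12\eta(|J_j|+|J_{j+1}|).$$

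Let $x\in\operatorname{co}\gamma(J_j^*)$ and $y\in\operatorname{co}\gamma(J_{j+1}^*)$. Since $2^{-k}\le\eta$, we have $\|y-x-v_j\|\le\rho_j$. For $x^*\in T(x)$ and $y^*\in T(y)$, assumption (a) gives

$$\langle y^*-x^*,v_j\rangle\ge-\eta(\|v_j\|+\rho_j)-2\rho_j\ge-\eta\|v_j\|-3\rho_j .$$

Passing to closed convex hulls and adding $\eta\mathbb B$, we get

$$\langle q-p,v_j\rangle\ge-3\eta\|v_j\|-3\rho_j\qquad(p\in K(J_j^*),\ q\in K(J_{j+1}^*)).$$

Hence $K'=K(J_j^*)\cap K(J_{j+1}^*)$ satisfies $w_{K'}(v_j)\le3(\eta\|v_j\|+\rho_j)$. Both $J_j^*$ and $J_{j+1}^*$ are large, so $\operatorname{vol}K'>\frac12\operatorname{vol}K$. By (6),

$$\sum_{j=1}^{m-1}w_K(v_j)\le6n\sum_{j=1}^{m-1}(\eta\|v_j\|+\rho_j)\le12n\eta|J_0|.$$

Fix $p\in K$. Since $T$ maps $\operatorname{co}\gamma(J_0)$ into $K$,

$$|I[s,t]-\langle p,\gamma(t)-\gamma(s)\rangle|\le w_K(\gamma(t)-\gamma(s))\qquad(s,t\in J_0).$$

Apply this to the pairs $(t_j,t_{j+1})$ and to $(t_1,t_m)$. The terms involving $p$ cancel and $w_K$ is subadditive, so

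$$\Big|\sum_{j=1}^{m-1}I[t_j,t_{j+1}]-I[t_1,t_m]\Big|\le24n\eta|J_0|.$$

Two applications of (7) give

$$|I[a,t_1]+I[t_1,t_m]+I[t_m,b]-I[a,b]|\le4\eta|J_0|.$$

Adding these two estimates to the estimates (9), for $j=0,\dots,m$, we obtain (8).

*Step 4: induction on the volume.* By (8),

$$|d(J_0)|\le\sum_{S\in\mathcal S}|d(S)|+A\eta|J_0|.$$

Each $S\in\mathcal S$ is an atom or satisfies $\operatorname{vol}K(S)\le\frac34\operatorname{vol}K(J_0)$. It follows by induction on the integer $M\ge0$ that

$$\operatorname{vol}K(J)<(4/3)^M\operatorname{vol}(\eta\mathbb B)\quad\Longrightarrow\quad|d(J)|\le MA\eta|J|,$$

the case $M=0$ being vacuous. Since $K([0,L])\subset(1+\eta)\mathbb B$, we may take $J=[0,L]$ and

$$M=1+\big\lfloor n\log(1+1/\eta)/\log(4/3)\big\rfloor .$$

Thus $|I_T(P)|\le2MA\eta\,\ell(P)$, which is the assertion. $\square$

We next pass from small circulations to an exact potential.

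**Proposition 4** *Let $T$ be submonotone on an open set $U\subset\mathbb R^n$. Suppose that for each $x_0\in U$ and $\varepsilon>0$ there is $\delta>0$ such that $|I_T(P)|\le\varepsilon\ell(P)$ for all closed polygonal paths $P$ in $B(x_0,\delta)$. Then there are a locally Lipschitz function $f$ and a continuous map $V$ on $U$ such that*

$$I_T(x,y)=f(y)-f(x)+I_V(x,y)\qquad\text{whenever }[x,y]\subset U. \tag{10}$$

**Proof.** We first work on a closed cube $Q\subset U$. By a *form* we mean an antisymmetric function $\omega$ on $Q\times Q$ that is additive under subdivision of segments and has finite norm

$$\|\omega\|=\sup_{x\ne y}|\omega(x,y)|/\|y-x\|.$$

Call $\omega$ *almost closed* if for each $\varepsilon>0$ there is $r>0$ such that $|\omega(P)|\le\varepsilon\ell(P)$ for all closed polygonal paths in $Q$ of diameter at most $r$. By compactness, $I_T$ is almost closed. So is $I_V$ when $V$ is continuous, and so is $df(x,y)=f(y)-f(x)$ when $f$ is Lipschitz.

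We claim that, given an almost closed form $\omega$ and $\varepsilon>0$, there are a Lipschitz $f$ and a continuous $V$ on $Q$ with

$$\|\omega-df-I_V\|\le\varepsilon,\qquad\|df\|+\sup_Q\|V\|\le c_n(\|\omega\|+\varepsilon), \tag{11}$$

where $c_n$ depends only on $n$.

Take $r$ corresponding to $\varepsilon$, and put $h=r/(2\sqrt n)$. For each $j\in\mathbb Z^n$ such that $Q_j=Q\cap(hj+[-h,h]^n)$ is nonempty, pick $a_j\in Q_j$. For $x\in Q_j$ define

$$u_j(x)=\inf\{\omega(P)+\varepsilon\ell(P):P\text{ a polygonal path in }Q_j\text{ from }a_j\text{ to }x\}. \tag{12}$$

Closing $P$ with the segment $[x,a_j]$ shows that $u_j$ is finite and that $u_j(a_j)=0$. Appending a segment to $P$ gives

$$|u_j(y)-u_j(x)-\omega(x,y)|\le\varepsilon\|y-x\|\qquad(x,y\in Q_j). \tag{13}$$

In particular, $|u_j|\le2\sqrt n\,h(\|\omega\|+\varepsilon)$.

Fix a smooth function $\theta\ge0$, compactly supported in $(-1,1)^n$, whose integer translates add up to $1$. Put $\theta_j(x)=\theta(x/h-j)$ and

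$$f=\sum_j\theta_ju_j,\qquad V=-\sum_ju_j\nabla\theta_j .$$

At each point at most $2^n$ terms are nonzero. Hence $V$ is continuous and satisfies the bound in (11). On a segment with unit direction $e$, the derivatives in the direction $e$ satisfy

$$f'+\langle V,e\rangle=\sum_j\theta_ju_j'\quad\text{almost everywhere}.$$

By (13), the right side differs by at most $\varepsilon$ from the derivative of $s\mapsto\omega(x,x+se)$. This gives the first inequality in (11), and then the bound on $\|df\|$.

Starting from $\omega_0=I_T$, apply the claim repeatedly. We obtain almost closed forms

$$\omega_k=\omega_{k-1}-df_k-I_{V_k},\qquad\|\omega_k\|\le2^{-k}\quad(k\ge1).$$

Normalize all $f_k$ to vanish at one point. By (11), $\sum f_k$ converges in the Lipschitz norm and $\sum V_k$ converges uniformly. Their sums satisfy (10) on $Q$.

Finally, cover $U$ by the interiors $O_\alpha$ of such cubes, with solutions $(f_\alpha,V_\alpha)$. Let $(\chi_\alpha)$ be a subordinate, locally finite, smooth partition of unity. On $O_\alpha\cap O_\beta$, the function $f_\alpha-f_\beta$ is $C^1$ with gradient $V_\beta-V_\alpha$. Put $f=\sum\chi_\alpha f_\alpha$. Then

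$$f-f_\beta=\sum_\alpha\chi_\alpha(f_\alpha-f_\beta)$$

is $C^1$ on $O_\beta$, and the maps $V_\beta-\nabla(f-f_\beta)$ agree on overlaps. They define a continuous map $V$ on $U$. Relation (10) holds in each $O_\beta$, and so for all segments by additivity. $\square$

We can now prove the main result.

**Theorem 5** *For a submonotone operator $T$ with nonempty values on an open set $U\subset\mathbb R^n$, the following are equivalent:*

*(i) There are a locally Lipschitz approximately convex function $f:U\to\mathbb R$ and a continuous map $V:U\to\mathbb R^n$ such that $T(x)\subset\partial f(x)+V(x)$ for all $x\in U$.*

*(ii) For each $x_0\in U$ and $\varepsilon>0$ there is $\delta>0$ such that (4) holds for the cycles of all orders in $B(x_0,\delta)$.*

*(iii) $T$ is $N$-submonotone for every $N\ge2$.*

*(iv) For each $x_0\in U$ and $\varepsilon>0$ there is $\delta>0$ such that $|I_T(P)|\le\varepsilon\ell(P)$ for every triangle $P$ in $B(x_0,\delta)$.*

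*If $T$ is maximal, the inclusion in (i) is an equality.*

**Proof.** (i)$\Longrightarrow$(ii). Choose $\delta$ so that (5) holds and $\|V-V(x_0)\|\le\varepsilon$ on $B(x_0,\delta)$. For a cycle in this ball,

$$\langle x_i^*-V(x_0),x_{i+1}-x_i\rangle\le f(x_{i+1})-f(x_i)+2\varepsilon\|x_{i+1}-x_i\|.$$

Summing over $i$ gives (4) with $2\varepsilon$. This argument is valid in any Banach space.

(ii)$\Longrightarrow$(iii) is trivial.

(iii)$\Longrightarrow$(iv). Let $M>0$ bound $T$ near $x_0$, and fix an integer $k\ge2M/\varepsilon$. Take a ball around $x_0$ on which this bound, inequality (1), and inequality (4) for $N=3k$ all hold. For $x,y$ in the ball, let $z_j=x+j(y-x)/k$ and $z_j^*\in T(z_j)$. Comparing by (1) the integrand on $[z_{j-1},z_j]$ with its value at $z_j$, we get

$$I_T(x,y)\le\frac1k\sum_{j=1}^k\langle z_j^*,y-x\rangle+\varepsilon\|y-x\|\le\sum_{j=0}^{k-1}\langle z_j^*,z_{j+1}-z_j\rangle+\Big(\frac{2M}k+\varepsilon\Big)\|y-x\|. \tag{14}$$

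Add these inequalities over the sides of a triangle $P$. The sums on the right form the sum of a cycle of order $3k$ and length $\ell(P)$. Hence $I_T(P)\le3\varepsilon\ell(P)$. Reversing the orientation gives the lower bound.

(iv)$\Longrightarrow$(i). Let $M>0$ bound $T$ near $x_0$. For every $\eta\in(0,1/2]$, Proposition 3 applies to $T/M$ on a sufficiently small ball around $x_0$. Since $\eta\log^2(1/\eta)\to0$ as $\eta\to0$, the hypothesis of Proposition 4 holds. Let $f$ and $V$ satisfy (10).

The operator $S=T-V$ is submonotone. Given $x_0$ and $\varepsilon$, we therefore have

$$f(y)-f(x)=I_S(x,y)\ge\langle x^*,y-x\rangle-\varepsilon\|y-x\| \tag{15}$$

for all $x,y$ near $x_0$ and all $x^*\in S(x)$. Taking $x=x_0$ and letting $\varepsilon\to0$ shows that $S(x_0)\subset\partial f(x_0)$.

Next, apply (15) with base point $tx+(1-t)y$ and end points $x$ and $y$, using the same element of $S$. Adding the results with weights $t$ and $1-t$ gives (2) with $2\varepsilon$. So $f$ is approximately convex, and (i) holds.

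Lastly, $\partial f+V$ is submonotone by [5, Theorem 2]. It therefore equals $T$ when $T$ is maximal. $\square$

**Remark 6** *(i)* The function $f$ is unique up to the addition of a $C^1$ function. Indeed, by (5) and the almost everywhere differentiability of $f$ on segments, every decomposition satisfies (10).

*(ii)* Proposition 3 gives a stable form of Rockafellar's theorem. Let $T$ be $3k$-cyclically monotone, $k\ge4$, on an open convex set $C\subset\mathbb R^n$, with values in $\mathbb B$. By (14), the proposition applies with $\eta=2/k$. Formula (12), used on $C$ with $\omega=I_T$, then yields a function $u$ such that

$$u(y)-u(x)\ge\langle x^*,y-x\rangle-c_n\frac{\log^2k}{k}\|y-x\|\qquad(x,y\in C,\ x^*\in T(x)),$$

with $c_n$ depending only on $n$.

*(iii)* In general $f$ cannot be chosen convex, even on the line. A sawtooth function that is continuous at $0$, has an upward jump $1/j$ at each point $1/j$, and is continuous elsewhere, is submonotone. Its jumps are not summable. We do not know whether $f$ can be chosen convex when $T$ is monotone and satisfies the conditions of Theorem 5.

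## 3 The role of the dimension

For a nonempty compact convex set $K\subset\mathbb R^n$, let $h_K$ be its support function. For $e\ne0$, let

$$F(K,e)=\{p\in K:\langle p,e\rangle=h_K(e)\}$$

be the face exposed by $e$. If $K$ has empty interior, $K$ itself is one of these faces. By Lemma 2(iii), a maximal monotone operator is maximal submonotone on the interior of its domain.

**Theorem 7** *For a nonempty compact convex set $K\subset\mathbb R^n$, the following are equivalent:*

*(i) $\dim F(K,e)\le1$ for every $e\ne0$.*

*(ii) Every maximal submonotone operator $T$ on an open neighborhood of $0$ with $T(0)=K$ is $N$-submonotone at $0$ for every $N$.*

*(iii) Every maximal monotone operator $T$ with domain $\mathbb R^n$ and $T(0)=K$ is $3$-submonotone at $0$.*

**Proof.** (i)$\Longrightarrow$(ii). Suppose that there are $N$, $\varepsilon>0$ and cycles $(x_i^k,p_i^k)_{i=1}^N$ with $x_i^k\to0$, whose lengths $\ell_k$ are positive and whose sums exceed $\varepsilon\ell_k$. By Lemma 2, we may assume that

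$$(x_i^k-x_1^k)/\ell_k\to y_i,\qquad p_i^k\to p_i\in K .$$

In the limit,

$$\sum_{i=1}^N\langle p_i,y_{i+1}-y_i\rangle\ge\varepsilon,\qquad\langle p_i-p_j,y_i-y_j\rangle\ge0. \tag{16}$$

Submonotonicity at $0$ also gives numbers $\varepsilon_k\to0$ such that

$$\langle p_i^k-q,x_i^k\rangle\ge-\varepsilon_k\|x_i^k\|\qquad(q\in K). \tag{17}$$

After passing to a subsequence, one of two cases occurs.

Suppose first that $x_1^k/\ell_k\to y$. Dividing (17) by $\ell_k$, we obtain $\langle p_i,y+y_i\rangle=h_K(y+y_i)$. Hence

$$\langle p_i,y_{i+1}-y_i\rangle\le h_K(y+y_{i+1})-h_K(y+y_i).$$

Summing over $i$ contradicts (16).

Suppose next that $\|x_1^k\|/\ell_k\to\infty$ and $x_1^k/\|x_1^k\|\to e$. Then $x_i^k/\|x_i^k\|\to e$ for every $i$, and (17) gives $p_i\in F(K,e)$. By (i), we can write $p_i=p+\tau_iv$ with $\tau_i\in\mathbb R$. Put $s_i=\langle v,y_i\rangle$. Then (16) becomes

$$\sum_i\tau_i(s_{i+1}-s_i)\ge\varepsilon,\qquad(\tau_i-\tau_j)(s_i-s_j)\ge0 .$$

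This contradicts the rearrangement inequality.

(ii)$\Longrightarrow$(iii) is immediate.

(iii)$\Longrightarrow$(i). Suppose that $\dim F(K,e)\ge2$ for a unit vector $e$. Then $F(K,e)$ contains a disc with center $p$ and radius $\sigma>0$, parallel to a plane $\Pi\perp e$. Let $R$ be a rotation of $\Pi$ by a right angle. Choose non-collinear points $y_1,y_2,y_3\in\Pi\cap\mathbb B$, and put $p_i=p+\sigma Ry_i$. Then $\langle p_i-p_j,y_i-y_j\rangle=0$. With a suitable ordering,

$$\sum_{i=1}^3\langle p_i,y_{i+1}-y_i\rangle>0. \tag{18}$$

For $k\ge1$ let $t_k=2^{-k}$ and $B_k=B(t_ke,t_k/4)$. For a small $c>0$, consider the sets

$$G_0=\Big\{(z,z+q):z\notin\bigcup_kB_k,\ q\in\partial h_K(z)\Big\},$$

$$G_k=\{(t_ke+ct_k^2y_i,\ t_ke+p_i):i=1,2,3\}.$$

Each of them is monotone, and we check that their union is monotone too.

Two elements from different sets have the form $(z+a,z+q)$ and $(z'+a',z'+q')$, with $q\in\partial h_K(z)$ and $q'\in\partial h_K(z')$. Let $t$ be the largest $t_k$ involved, and put $d=\|z-z'\|$. Then $d\ge t/4$, and

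$$\|a-a'\|\le2ct^2\le\min(4cd,32cd^2).$$

Consequently,

$$\langle z-z'+q-q',\,z-z'+a-a'\rangle\ge d^2-\|a-a'\|(d+\operatorname{diam}K)\ge d^2(1-4c-32c\operatorname{diam}K),$$

which is nonnegative for small $c$.

Let $T$ be a maximal monotone extension of the union. Its domain is nearly convex [12, Theorem 12.41] and contains the complement of $\mathbb B$, so it is $\mathbb R^n$. Clearly $K\subset T(0)$. Conversely, let $p'\in T(0)$ and $\|u\|=1$. The points $\frac7{10}t_ku$ lie outside all the balls, so monotonicity gives

$$\langle p',u\rangle\le h_K(u)+\tfrac7{10}t_k\qquad\text{for all }k.$$

Thus $T(0)=K$.

The cycles $G_k$ shrink to $0$. By (18), the ratio of their sum to their length is a positive constant. Hence $T$ is not $3$-submonotone at $0$. $\square$

In the plane, condition (i) holds for every $K$. Theorems 5 and 7 therefore give the following result.

**Corollary 8** *Every maximal submonotone operator with nonempty values on an open subset of $\mathbb R^2$ equals $\partial f+V$, with $f$ locally Lipschitz and approximately convex and $V$ continuous. In particular, this holds for every maximal monotone operator on $\mathbb R^2$, in the interior of its domain.*

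*The same decomposition holds on open subsets of $\mathbb R^n$ for the maximal submonotone operators all of whose values satisfy condition (i) of Theorem 7. For each $n\ge3$, there is a maximal monotone operator with domain $\mathbb R^n$ that has no such decomposition near the origin.*

Theorem 5 also applies, in every finite dimension, to vector fields that switch among finitely many continuous ones. No assumption on the switching sets is needed.

**Corollary 9** *Let $V_1,\dots,V_m$ be continuous maps from an open set $U\subset\mathbb R^n$ to $\mathbb R^n$. Let $T:U\to\mathbb R^n$ be submonotone, with $T(x)\in\{V_1(x),\dots,V_m(x)\}$ for every $x$. Then $T$ satisfies condition (i) of Theorem 5.*

**Proof.** Suppose that $T$ is not $N$-submonotone at $x_0$. As in the proof of Theorem 7, we obtain cycles with first points $x_1^k\to x_0$ and lengths $\ell_k\to0$, whose rescaled limits $(y_i,p_i)$ satisfy (16).

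For $y\in\mathbb R^n$, let $A(y)$ be the limit of $T(x_1^k+\ell_ky)$ along a fixed free ultrafilter. The map $A$ is monotone and takes only the values $V_j(x_0)$. Moreover, $\langle A(y)-p_i,y-y_i\rangle\ge0$ for all $y$ and $i$.

A monotone map with finite range on a convex domain is cyclically monotone ([13]; see also [1]). By [11], $A$ is thus a selection of $\partial g$ for some convex function $g:\mathbb R^n\to\mathbb R$. It follows that

$$g(y_{i+1})-g(y_i)=I_A(y_i,y_{i+1})\ge\langle p_i,y_{i+1}-y_i\rangle .$$

Summing over $i$ contradicts (16). So $T$ satisfies condition (iii) of Theorem 5. $\square$

It remains to examine whether the hypotheses of Theorem 5 can be weakened. Both examples below use the following construction. Definition 1 is understood verbatim in Hilbert spaces.

**Lemma 10** *Let $H$ be a Hilbert space and let $c>0$. For $j\ge0$, let $A_j:H\to H$ be a continuous map such that*

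*(a) $\|A_j(w)\|\le1$ and $\langle A_j(w),w\rangle\ge\|w\|-R_j$ for all $w$, with some constant $R_j$;*

*(b) $A_j$ has a cycle of positive length $\ell$ with sum at least $c\ell$.*

*Then there is a bounded operator $T$ on $H\times\mathbb R$, with nonempty convex values and closed graph, that satisfies condition (i) of Theorem 5 on no neighborhood of $0$ and has the following property. Suppose that, for a given $N$, all cycles of $A_j$ of order $N$ satisfy (4) with $\varepsilon=\eta_j$, where $0\le\eta_j\to0$. Then $T$ is $N$-submonotone.*

**Proof.** Replacing $A_j$ by $A_j(\cdot/r)$ with $r$ small preserves the ratios of sums to lengths. So we may assume that $R_j\le4^{-j}$ and that the cycle in (b) lies in $B(0,2^{-j})$. Define

$$T(w,z)=\partial\|\cdot\|(w)\times\{0\}\quad(z\le0),\qquad T(w,2^{-j})=(A_j(w),0)\quad(j\ge0).$$

Extend $T$ affinely in $z$ between consecutive levels, and independently of $z$ for $z\ge1$. By (a), the first component $a$ of any element of $T(w,z)$ satisfies

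$$\langle a,w'-w\rangle\le\|w'\|-\|w\|+4\max(z,0)^2\qquad(w'\in H). \tag{19}$$

It follows that the graph of $T$ is closed. The cycles in (b) violate condition (ii) of Theorem 5 at $0$. Hence condition (i) fails on every neighborhood of $0$.

Where $z>0$ the operator $T$ is continuous, and on $\{z\le0\}$ it is cyclically monotone. So we only need to consider cycles of order $N$ whose largest height $\bar z$ is positive and small, say $\bar z\le1/4$. Let $\ell$ be the length of such a cycle.

If $\ell\ge\bar z^{3/2}$, then (19) bounds its sum by $4N\bar z^2\le4N\bar z^{1/2}\ell$.

If $\ell<\bar z^{3/2}$, all heights lie in $[\bar z/2,\bar z]$, where $T(w,\cdot)$ is $(8/\bar z)$-Lipschitz. Replacing all heights by $\bar z$ changes the sum by at most $8\ell^2/\bar z\le8\bar z^{1/2}\ell$. The new sum is at most $\max(\eta_j,\eta_{j+1})\ell$, where $2^{-j-1}\le\bar z\le2^{-j}$.

Both bounds are $o(1)\ell$ as $\bar z\to0$. $\square$

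**Examples**

**1.** *For every $N\ge2$ there is a maximal submonotone operator on $\mathbb R^3$ that is $N$-submonotone but is not of the form (3) near $0$.*

On $H=\mathbb R^2$, let $g(w)=\sqrt{1+\|w\|^2}$. Let $\psi$ be a smooth $1$-Lipschitz vector field, supported in the unit disc, with $\|\psi\|\le1$, which is not a gradient. For $0<\theta\le1/4$, the map $A=\nabla g+\theta\psi$ satisfies (a) of Lemma 10. It is continuous and is not a gradient, so it has a cycle with positive sum. We show that, for small $\theta$, all its cycles of order $N$ have nonpositive sum. Lemma 10 with $A_j=A$ and Lemma 2(iii) then give the example.

For a cycle $w_1,\dots,w_N$, put $s_i=\|w_{i+1}-w_i\|$ and

$$D_i=g(w_{i+1})-g(w_i)-\langle\nabla g(w_i),w_{i+1}-w_i\rangle\ge0 .$$

Its sum is $\theta\Psi-\sum D_i$, where $\Psi=\sum\langle\psi(w_i),w_{i+1}-w_i\rangle$. Since $g$ is convex and is strongly convex on bounded sets, there is an absolute constant $\kappa>0$ with

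$$D_i\ge\kappa\min(s_i,s_i^2)\qquad\text{whenever }\|w_i\|\le2.$$

We may assume that $\|w_1\|\le1$, because $\Psi=0$ if no point lies in the unit disc.

If all $s_i\le1/N$, then all points have norm at most $2$. Subtracting $\psi(w_1)$ from each $\psi(w_i)$, we get

$$\Psi\le\Big(\sum s_i\Big)^2\le N\kappa^{-1}\sum D_i .$$

Otherwise, the first step longer than $1/N$ starts at a point of norm at most $2$. So $\sum D_i\ge\kappa/N^2$, and

$$\Psi\le\sum_{\|w_i\|\le1}s_i\le N+\kappa^{-1}\sum D_i\le(N^3+1)\kappa^{-1}\sum D_i .$$

Thus $\theta=\min(1/4,\kappa/(N^3+1))$ is suitable.

**2.** *There is a bounded operator on $\ell_2$, with nonempty values, that is $N$-submonotone for every $N$ but satisfies condition (i) of Theorem 5 on no neighborhood of $0$.*

Let $H=\ell_2$, with orthonormal basis $e_0,e_1,\dots$ and coordinates $w_0,w_1,\dots$. Fix $m\ge16$, put $\sigma(s)=\max(-1,\min(1,s))$, and define

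$$a_k(w)=\sigma\big(2^kw_k+\cos(2^kw_0)\big),\qquad A^0(w)=\frac1{2\sqrt m}\sum_{k=1}^ma_k(w)e_k,\qquad\varphi(w)=\frac1{2\sqrt m}\sum_{k=1}^m|w_k|.$$

The function $a_k$ is $2^{k+1}$-Lipschitz, and it equals the sign of $w_k$ when $|w_k|\ge2^{1-k}$. Hence

$$a_k(w)(w_k'-w_k)\le|w_k'|-|w_k|+4\cdot2^{-k}. \tag{20}$$

It follows that a cycle of $A^0$ of order $N$ and length $\ell$ has sum at most

$$\frac1{2\sqrt m}\sum_{k=1}^m\min\big(4N2^{-k},\,2^{k+1}\ell^2\big)\le\frac{4N+2}{\sqrt m}\,\ell. \tag{21}$$

To obtain (a) of Lemma 10, we modify $A^0$ far from the origin. Let

$$\Lambda(s)=\min(1,\max(0,s/m-1)),\qquad\mu(w)=\Lambda(\|w\|-\varphi(w)),$$

$$A(w)=(1-\mu(w))A^0(w)+\mu(w)\frac w{\|w\|}.$$

Since $\varphi(w)\le\|w\|/2$, the function $\mu$ is $(2/m)$-Lipschitz, vanishes for $\|w\|\le m$, and equals $1$ for $\|w\|\ge4m$. So $A$ is continuous and satisfies (a).

We claim that every cycle of $A$ of order $N$ and length $\ell$ has sum at most $(4N+3)\ell/\sqrt m$.

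If $\ell\le1$, freeze $\mu$ at its value at the first point. This changes the sum by at most $3\ell/m$. The claim then follows from (21) and the cyclic monotonicity of $\partial\|\cdot\|$.

If $\ell\ge1$, let $\Gamma$ be a primitive of $\Lambda$, and put $\Phi(w)=\varphi(w)+\Gamma(\|w\|-\varphi(w))$. By the convexity of $\Gamma$ and by (20),

$$\Phi(w')-\Phi(w)\ge(1-\mu(w))(\varphi(w')-\varphi(w))+\mu(w)(\|w'\|-\|w\|)\ge\langle A(w),w'-w\rangle-\frac2{\sqrt m}.$$

The sum of the cycle is therefore at most $2N/\sqrt m\le2N\ell/\sqrt m$.

Now consider the curve

$$t\longmapsto te_0+\frac1{\sqrt m}\sum_{k=1}^m2^{-k}\sin(2^kt)\,e_k\qquad(0\le t\le2\pi),$$

closed by a segment of the axis $\mathbb Re_0$. This loop has length less than $16$ and lies in the region where $A=A^0$. The segment contributes nothing to the circulation of $A$. On the curve, $|a_k-\cos(2^kt)|\le1/\sqrt m$, so the circulation is

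$$\frac1{2m}\sum_{k=1}^m\int_0^{2\pi}a_k\cos(2^kt)\,dt\ge\frac12\Big(\pi-\frac{2\pi}{\sqrt m}\Big)\ge\frac\pi4 .$$

A fine Riemann sum gives a cycle satisfying (b) with $c=1/32$. Lemma 10, applied to the maps $A_j$ corresponding to $m=16+j$, yields the required operator on $\ell_2\times\mathbb R\cong\ell_2$.
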